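\documentclass[12pt]{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{definition}[lemma]{Definition}

\newcommand{\eps}{\epsilon}
\newcommand{\up}{{\uparrow}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Pat}{\mathcal{P}}
\newcommand{\hh}{\mathsf{h}}
\newcommand{\vv}{\mathsf{v}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\oo}{\mathsf{o}}

\begin{document}

\title{\textbf{Commutative Information Algebras:\\ General Duality and a Trichotomy for Distributive Representation}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A commutative information algebra is a bounded semilattice with a commutative semigroup of existential quantifiers, called extraction operators. Kohlas and Schmid state that the distributive ones are dual to $Q$-Priestley spaces, and hence are \emph{representable}, that is, isomorphic to set algebras closed under unions. We show that both statements fail in general, and we prove sharp replacements. All commutative information algebras, distributive or not, are dual to $Q$-Priestley spaces with a compatible semilattice structure. Distributive algebras are dual to Priestley spaces whose equivalences commute up to order, and an interpolation law determines when the dual is a $Q$-Priestley space. For two generating operators, three quasi-identities axiomatize representability. Our main result classifies all finite semigroups of extraction operators by the number of chains needed to generate them. With one chain, every distributive algebra is representable. With two, some finite algebras are not, but representability of finite algebras is decidable and a finite base set suffices. With three or more, representability of finite algebras is undecidable, and some finite algebras are representable only on infinite sets.
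\end{abstract}

\tableofcontents

\section{Introduction and Overview}

Information algebras describe how pieces of information are combined and how the part that bears on a question is extracted \citep{K03}. In the standard models, the \emph{set algebras}, a piece of information is a set of possible worlds and questions are commuting equivalence relations. Combination is intersection and extraction is saturation. \citet{KS}, cited below as [KS], prove that every commutative information algebra is isomorphic to a set algebra. Their main theorems concern distributive algebras. Theorem 4.21 of [KS] asserts that prime ideals give a duality with \emph{$Q$-Priestley spaces}, which are Priestley spaces with a semigroup of commuting equivalences. Theorem 4.19 asserts that every distributive algebra is isomorphic to the set algebra of clopen up-sets of its dual. In particular it would be \emph{representable}: isomorphic to a set algebra closed under unions.

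These two theorems need an additional hypothesis. Saturation operators can commute on up-sets although the underlying equivalences do not commute. We determine when the two conclusions hold, and we give dualities that need no such hypothesis.

In Section \ref{sec:general} we drop distributivity. If all proper ideals are used as points, the equivalences do commute. This gives a duality between all commutative information algebras and $Q$-Priestley spaces with a compatible semilattice structure (Theorem \ref{thm:general}).

Section \ref{sec:distr} treats distributive algebras. After a five-element counterexample to the duality of [KS], we describe the correct dual category and identify the algebras that are dual to $Q$-Priestley spaces (Theorem \ref{thm:duality}). Other algebras may still be representable on a different base set. When two operators generate all extractions, we show that three quasi-identities are necessary and sufficient for this (Theorem \ref{thm:two}).

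Section \ref{sec:finite} proves the main result, Theorem \ref{thm:main}. Fix a finite semigroup $S$ of extraction operators, and let $w(S)$ be the least number of chains that generate it. All distributive algebras over $S$ are representable exactly when $w(S)=1$. Representability of finite distributive algebras over $S$ is decidable exactly when $w(S)\le2$. So for $w(S)\ge3$ no decidable condition on finite algebras is both necessary and sufficient for the representation theorem. Throughout, set algebras are those of [KS], in which different equivalences may induce the same operator.

In the language of algebraic logic, these results concern negation-free subreducts of diagonal-free cylindric algebras (Corollary \ref{cor:df}). The case of one quantifier is due to \citet{C91}, and cylindric lattices were studied by \citet{D93}. Three commuting quantifiers are a known source of undecidability \citep{M80}. The negative results of \citet{HM00} on reducts of cylindric algebras, and those of \citet{HHK02}, concern representations on Cartesian products. Our problem is a different one, since every Boolean information algebra is representable in our sense.

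The two dualities adapt known methods. We use the semilattice duality of \citet{HMS74}, to which \citet{BDGM} added modal operators; for representations of semilattices with operators by filters see also \citet{KKTWZ}. Lemma \ref{lem:closed} is the usual relational description of operators \citep{G89}. The link between interpolation and amalgamation behind Theorem \ref{thm:duality}(2) is developed, in an ordered form, by \citet{vGM}. Proposition \ref{prop:fmp} is related to the finite model theorems of \citet{S73} and \citet{BKP23}; we prove it directly. We know of no earlier version of Theorems \ref{thm:two} and \ref{thm:main}.

From now on, ``information algebra'' means commutative domain-free information algebra. We write $fx$ for $f(x)$, and $\Delta$ and $\nabla$ for the least and greatest equivalence on a set. Empty spaces are allowed, to cover the one-element algebra.

\section{Domain-free Information Algebras}\label{sec:general}

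\subsection{Structures and set algebras}

We recall the definitions of [KS]. An \emph{information algebra} $(\Phi;E)$ consists of a commutative idempotent semigroup $(\Phi;\cdot)$ with unit $1$ and null element $0$, and a nonempty commutative semigroup $E$ of maps $\Phi\to\Phi$ under composition, such that
\[
\eps0=0,\qquad \phi\cdot\eps\phi=\phi,\qquad \eps(\eps\phi\cdot\psi)=\eps\phi\cdot\eps\psi
\]
for all $\eps\in E$ and $\phi,\psi\in\Phi$. Write $\phi\vdash\psi$ if $\phi\cdot\psi=\phi$. This is the converse of the information order. Each $\eps$ is idempotent and monotone, and $\eps\Phi$ contains $0,1$ and is closed under combination. We regard $E$ as a meet-semilattice, with $\eps\le\eta$ iff $\eps\eta=\eps$.

A \emph{homomorphism} is a pair $(f,g)$, where $f$ preserves $\cdot,0,1$, the map $g$ preserves composition, and $f(\eps\phi)=(g\eps)(f\phi)$. An \emph{ideal} is a nonempty set $I\subseteq\Phi$ that is closed under combination and contains $\psi$ whenever $\phi\in I$ and $\phi\vdash\psi$. It is \emph{proper} if $0\notin I$. For ideals $I,J$ put
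\[
I\cong_\eps J\quad\text{iff}\quad I\cap\eps\Phi=J\cap\eps\Phi .
\]

For an equivalence $\Theta$ on a set $U$, the \emph{saturation} $\sigma_\Theta V$ is the union of the $\Theta$-blocks that meet $V$. We abbreviate $\sigma_{\cong_\eps}$ to $\sigma_\eps$. The relational product is denoted by $\star$. The product $\Theta\star\Gamma$ of two equivalences is an equivalence iff they commute, and then $\sigma_{\Theta\star\Gamma}=\sigma_\Theta\sigma_\Gamma$. A \emph{$\star$-semigroup} is a nonempty set $\T$ of equivalences closed under $\star$. A \emph{set algebra} on $U$ is a family of subsets that contains $\emptyset$ and $U$ and is closed under intersection and under the saturations of a $\star$-semigroup. Its extraction operators are the restrictions of these saturations.

\subsection{$Q$-Priestley spaces}

For Priestley duality see \citet{DP02}. Let $LY$ be the lattice of clopen up-sets of a Priestley space $Y$. An equivalence $\Theta$ on $Y$ is \emph{separating} if $\sigma_\Theta$ maps $LY$ into itself and, for any two inequivalent points, some saturated member of $LY$ contains exactly one of them. Such a $\Theta$ is determined by the action of $\sigma_\Theta$ on $LY$.

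\begin{definition}[Kohlas and Schmid]\label{def:Q}
A $Q$-Priestley space $(Y,\T)$ is a Priestley space with a $\star$-semigroup of separating equivalences. A $Q$-morphism $(Y,\T)\to(Z,\mathcal G)$ consists of a continuous order-preserving map $\alpha:Y\to Z$ and a semigroup homomorphism $\omega:\mathcal G\to\T$ with
\begin{equation}\label{eq:morph}
\alpha^{-1}\sigma_\Gamma V=\sigma_{\omega\Gamma}\,\alpha^{-1}V\qquad(\Gamma\in\mathcal G,\ V\in LZ).
\end{equation}
\end{definition}

\subsection{A general duality theorem}

Let $Y$ be a Priestley space in which binary meets exist, and let $FY$ consist of the members of $LY$ that are closed under binary meets. Call $Y$ a \emph{semilattice space} if, whenever $p\not\le q$, some member of $FY$ contains $p$ but not $q$. By compactness, each member of $LY$ is then a finite union of members of $FY$.

Let $I\Phi$ be the set of proper ideals of $\Phi$, ordered by inclusion and topologized as a subspace of $2^\Phi$. We use the duality of \citet{HMS74} in its form for bounded semilattices \citep[see][Chapter 4]{CD98}. It says that $\Phi\mapsto I\Phi$ and $Y\mapsto FY$, acting on maps by inverse image, form a duality between semilattices with $0,1$ and semilattice spaces with continuous maps preserving binary meets. The natural isomorphisms are
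\[
\phi\mapsto Y_\phi=\{I\in I\Phi:\phi\in I\},\qquad p\mapsto\{V\in FY:p\in V\}.
\]

\begin{lemma}\label{lem:ideals}
On $I\Phi$ we have $\sigma_\eps Y_\phi=Y_{\eps\phi}$ and ${\cong_\eps}\star{\cong_\eta}={\cong_{\eps\eta}}$.
\end{lemma}

\begin{proof}
The set $Y_{\eps\phi}$ is saturated and contains $Y_\phi$. Conversely, let $\eps\phi\in I$, and let $K$ be the ideal generated by $\phi$ and $I\cap\eps\Phi$. If $\chi\in K\cap\eps\Phi$, then $\phi\cdot a\vdash\chi$ for some $a\in I\cap\eps\Phi$. Applying $\eps$ gives $\eps\phi\cdot a\vdash\chi$, so $\chi\in I$. Hence $K\cong_\eps I$. In particular $K$ is proper, and $K\in Y_\phi$.

Both $\cong_\eps$ and $\cong_\eta$ are contained in $\cong_{\eps\eta}$. Let $I\cong_{\eps\eta}J$, and let $K$ be generated by $I\cap\eps\Phi$ and $J\cap\eta\Phi$. If $\chi\in K\cap\eps\Phi$, then $a\cdot b\vdash\chi$ with $a\in I\cap\eps\Phi$ and $b\in J\cap\eta\Phi$. So $a\cdot\eps b\vdash\chi$. As $\eps b\in J\cap\eps\eta\Phi\subseteq I$, we get $\chi\in I$. Thus $K$ is proper and $I\cong_\eps K$. By symmetry $K\cong_\eta J$.
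\end{proof}

A \emph{$Q$-semilattice space} is a $Q$-Priestley space $(Y,\T)$ in which $Y$ is a semilattice space and each $\Theta\in\T$ is a congruence for the meet. Its morphisms are the $Q$-morphisms $(\alpha,\omega)$ in which $\alpha$ preserves binary meets.

\begin{theorem}\label{thm:general}
The assignment $(\Phi;E)\mapsto(I\Phi,\{{\cong_\eps}:\eps\in E\})$ gives a duality between all information algebras and $Q$-semilattice spaces.
\end{theorem}

\begin{proof}
Each $\cong_\eps$ is a congruence for intersection. The clopen up-sets of $I\Phi$ are the finite unions of sets $Y_\phi$. So Lemma \ref{lem:ideals} shows that $\cong_\eps$ is separating, and that $\eps\mapsto{\cong_\eps}$ is an isomorphism onto a $\star$-semigroup.

Send $(f,g)$ to $(\alpha,\omega)$, where $\alpha I=f^{-1}I$ and $\omega({\cong_\eps})={\cong_{g\eps}}$. Before the compatibility conditions are imposed, this is a bijection between pairs of maps. For $V=Y_\phi$, equation (\ref{eq:morph}) reads $Y_{f(\eps\phi)}=Y_{(g\eps)(f\phi)}$, and both sides of (\ref{eq:morph}) preserve unions. So the two compatibility conditions are equivalent, and the functor is full and faithful.

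Let $(Y,\T)$ be a $Q$-semilattice space. Each $\sigma_\Theta$ preserves $FY$, because $\Theta$ is a separating congruence. So $FY$ is a set algebra. The saturated members of $LY$ are the finite unions of sets $\sigma_\Theta V$ with $V\in FY$. Hence $p\,\Theta\,q$ iff $p$ and $q$ lie in the same sets of this form. The isomorphism $Y\to IFY$ therefore carries $\Theta$ to $\cong_{\sigma_\Theta}$, and $(Y,\T)$ is isomorphic to the dual of $FY$.
\end{proof}

\section{Distributive Information Algebras}\label{sec:distr}

We write $\phi+\psi$ for the infimum in the information order, so that $+$ plays the role of disjunction for $\vdash$. An information algebra is \emph{distributive} if $(\Phi;\cdot,+)$ is a distributive lattice and each $\eps\in E$ preserves $+$. In the category $\mathbb D$ of these algebras, homomorphisms must also preserve $+$.

\subsection{Extraction operators}

Let $X\Phi$ be the Priestley space of prime ideals, ordered by inclusion, and put $X_\phi=\{I\in X\Phi:\phi\in I\}$. The map $\phi\mapsto X_\phi$ is a bijection onto $LX\Phi$ that turns $\cdot,+,\vdash$ into $\cap,\cup,\subseteq$. From now on $\cong_\eps$ is restricted to $X\Phi$. The following result of \citet{C91} is stated as in [KS, Corollaries 4.5 and 4.10].

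\begin{lemma}[Cignoli]\label{lem:cignoli}
Let $\Phi$ be a bounded distributive lattice. Then $\eps\mapsto{\cong_\eps}$ is a bijection from the extraction operators preserving $+$ to the separating equivalences on $X\Phi$, and $\sigma_\eps X_\phi=X_{\eps\phi}$.
\end{lemma}

So $\sigma_\eps\sigma_\eta$ and $\sigma_{\eps\eta}$ agree on clopen up-sets. This is what the proof of [KS, Lemma 4.11] establishes. But [KS, Theorem 4.13] needs agreement on all subsets, and this can fail.

\begin{proposition}\label{prop:five}
There is a five-element distributive information algebra whose equivalences $\cong_\eps$ do not commute.
\end{proposition}

\begin{proof}
Let $X=\{p,q,t\}$, where $t$ is greatest and $p,q$ are incomparable. It has five up-sets. Let $\Theta$ have the blocks $\{p,t\},\{q\}$, and let $\Gamma$ have the blocks $\{q,t\},\{p\}$. Both are separating. Every nonempty up-set contains $t$, so $\sigma_\Theta\sigma_\Gamma$ and $\sigma_\Gamma\sigma_\Theta$ both send it to $X$. Hence $(LX;\{\sigma_\Theta,\sigma_\Gamma,\sigma_\nabla\})$ is a distributive information algebra. By Lemma \ref{lem:cignoli} its dual equivalences are $\Theta,\Gamma,\nabla$. The pair $(p,q)$ lies in $\Theta\star\Gamma$ but not in $\Gamma\star\Theta$.
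\end{proof}

\subsection{Duality}

\begin{lemma}\label{lem:closed}
Let $\Theta,\Gamma,\Lambda$ be separating equivalences on $Y$. Then $\sigma_\Gamma\sigma_\Theta=\sigma_\Lambda$ on $LY$ iff ${\le}\star\Theta\star\Gamma={\le}\star\Lambda$.
\end{lemma}

\begin{proof}
Separating equivalences are closed in $Y^2$, and by compactness so are their products. Let $R$ be a closed relation, and write $R[V]$ for the image of $V$. For $V\in LY$ and $p\in Y$,
\[
R[V]=\bigcup_{p\in V}R[\up p],\qquad R[\up p]=\bigcap_{p\in V\in LY}R[V].
\]
For the second equation, let $q$ belong to the right side. The closed sets $V\cap R^{-1}[q]$ are nonempty and downward directed, so they have a common point, which lies in $\up p$. Thus the action of $R$ on $LY$ and the relation ${\le}\star R$ determine each other. Apply this to $\Theta\star\Gamma$ and $\Lambda$.
\end{proof}

\begin{definition}
A weak $Q$-Priestley space is a Priestley space with a nonempty set $\T$ of separating equivalences such that, for all $\Theta,\Gamma\in\T$, some $\Lambda\in\T$ satisfies
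\[
{\le}\star\Theta\star\Gamma\;=\;{\le}\star\Gamma\star\Theta\;=\;{\le}\star\Lambda .
\]
\end{definition}

By Lemma \ref{lem:closed}, $\Lambda$ is unique, and $(\Theta,\Gamma)\mapsto\Lambda$ makes $\T$ a commutative semigroup. Morphisms are defined as in Definition \ref{def:Q}, using this product. In a $Q$-Priestley space $\Lambda=\Theta\star\Gamma$, so these spaces form a full subcategory.

Fix $\eps,\eta\in E$. Call the $\cong_\eps$-blocks \emph{rows} and the $\cong_\eta$-blocks \emph{columns}. A \emph{conflict} is a quadruple $a,a'\in\eps\Phi$, $b,b'\in\eta\Phi$ with
\[
a\cdot b\vdash a'+b'.
\]
This says that $X_a\setminus X_{a'}$ and $X_b\setminus X_{b'}$ are disjoint.

\begin{lemma}\label{lem:conflict}
If a row $P$ and a column $Q$ are disjoint, there is a conflict with $P\subseteq X_a\setminus X_{a'}$ and $Q\subseteq X_b\setminus X_{b'}$.
\end{lemma}

\begin{proof}
Since $\eps\Phi$ is a sublattice, the clopen sets $X_a\setminus X_{a'}\supseteq P$ with $a,a'\in\eps\Phi$ are downward directed. Their intersection is $P$. The same holds for $Q$, and compactness applies.
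\end{proof}

\begin{theorem}\label{thm:duality}
\begin{enumerate}
\item The assignment $(\Phi;E)\mapsto(X\Phi,\{{\cong_\eps}:\eps\in E\})$ gives a duality between $\mathbb D$ and weak $Q$-Priestley spaces.
\item The dual of $(\Phi;E)$ is a $Q$-Priestley space iff the following holds for all $\eps,\eta\in E$. For every conflict there are $c_0=1,c_1,\dots,c_n=0$ in $\eps\eta\Phi$ such that, for each $i<n$,
\begin{equation}\label{eq:Z}
a\cdot c_i\vdash a'+c_{i+1}\quad\text{or}\quad b\cdot c_i\vdash b'+c_{i+1}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
(1) By Lemmas \ref{lem:cignoli} and \ref{lem:closed}, the semigroups $E$ that make $\Phi$ a distributive information algebra correspond bijectively to the weak $Q$-Priestley structures on $X\Phi$, and $\eps\mapsto{\cong_\eps}$ is a semigroup isomorphism. By Priestley duality, every weak $Q$-Priestley space arises in this way up to isomorphism. Morphisms correspond as in Theorem \ref{thm:general}, since (\ref{eq:morph}) now reads $X_{f(\eps\phi)}=X_{(g\eps)(f\phi)}$.

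(2) The dual is a $Q$-Priestley space iff ${\cong_\eps}\star{\cong_\eta}={\cong_{\eps\eta}}$ for all $\eps,\eta$. This means that the row of $I$ meets the column of $J$ whenever $I\cong_{\eps\eta}J$.

Assume the condition, and suppose that $I\cong_{\eps\eta}J$ but the row and column are disjoint. Lemma \ref{lem:conflict} gives a conflict with $a\in I$, $a'\notin I$, $b\in J$, $b'\notin J$. If $c_i$ lies in $I$ and $J$, then (\ref{eq:Z}) and primeness put $c_{i+1}$ in one of them, hence in both. So $0\in I$, a contradiction.

Conversely, assume that the dual is a $Q$-Priestley space, and take a conflict. The sets $A=X_a\setminus X_{a'}$ and $B=X_b\setminus X_{b'}$ are disjoint. The first is a union of rows and the second a union of columns. So each pair in $A\times B$ is distinguished by an element of $\eps\eta\Phi$. By compactness these elements can be taken from a finite sublattice $F\subseteq\eps\eta\Phi$ containing $0,1$. Choose a maximal chain $c_0=1,\dots,c_n=0$ in $F$. For $d\in F$, the element $c_{i+1}+c_i\cdot d$ equals $c_i$ or $c_{i+1}$. Hence $X_{c_i}\setminus X_{c_{i+1}}$ is contained in $X_d$ or disjoint from it. This set therefore misses $A$ or misses $B$, which is (\ref{eq:Z}).
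\end{proof}

In two cases the dual is always a $Q$-Priestley space. If $\Phi$ is Boolean, the order on $X\Phi$ is equality. If $E$ is a chain, the relations $\cong_\eps$ are nested.

\subsection{Representation with two generators}

\begin{definition}
A distributive information algebra is representable on $U$ if it is isomorphic to a set algebra on $U$ that is closed under binary unions. It is finitely representable if $U$ can be chosen finite.
\end{definition}

Let $\rho$ be an injection of $\Phi$ into the power set of $U$ that turns $\cdot,+,1,0$ into $\cap,\cup,U,\emptyset$. Say that an equivalence $\Gamma$ \emph{induces} $\eps$ if $\sigma_\Gamma\rho=\rho\eps$. A product of commuting equivalences induces the product of the operators they induce. So a representation amounts to such a $\rho$, together with pairwise commuting equivalences that induce the members of a generating set of $E$. An algebra whose dual is a $Q$-Priestley space is representable on $X\Phi$.

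\begin{theorem}\label{thm:two}
Let $(\Phi;E)$ be distributive, with $E$ generated by $\eps$ and $\eta$. It is representable iff every conflict satisfies, for all $\phi,\psi\in\Phi$,
\begin{align}
\eta(\phi\cdot a)\cdot\eps(\psi\cdot b)&\vdash\eta(\phi\cdot a')+\eps(\psi\cdot b'),\label{eq:T1}\\
\eps(\psi\cdot\eta(\phi\cdot a))\cdot b&\vdash\eps(\psi\cdot\eta(\phi\cdot a'))+b',\label{eq:T2}\\
a\cdot\eta(\phi\cdot\eps(\psi\cdot b))&\vdash a'+\eta(\phi\cdot\eps(\psi\cdot b')).\label{eq:T3}
\end{align}
In that case it is representable on a subset of $X\Phi\times X\Phi$.
\end{theorem}

\begin{proof}
Take a representation in which $\Theta,\Gamma$ induce $\eps,\eta$, and identify elements with sets. For a conflict, $a\setminus a'$ is $\Theta$-saturated, $b\setminus b'$ is $\Gamma$-saturated, and the two are disjoint. So no block $C$ of $\Theta\star\Gamma$ meets both. Intersection with $C$ preserves all operations, and within $C$ we have $a\subseteq a'$ or $b\subseteq b'$. Either inclusion gives (\ref{eq:T1})--(\ref{eq:T3}) within $C$, by monotonicity.

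For the converse, treat rows and columns as objects of different kinds. For blocks $B,B'$ of opposite kinds, write $B\to B'$ if $B'$ contains a maximal point of $B$.

Suppose that $Q'\to P$ and $P\subseteq X_a\setminus X_{a'}$, where $P$ is a row. Let $I\in P$ be maximal in $Q'$. Then $Q'\cap\up I\cap X_{a'}=\emptyset$. Since $Q'$ is closed and $\up I=\bigcap_{\phi\in I}X_\phi$, some $\phi\in I$ has $Q'\cap X_{\phi\cdot a'}=\emptyset$. Also $I\in Q'\cap X_{\phi\cdot a}$. Hence
\[
Q'\subseteq X_{\eta(\phi\cdot a)}\setminus X_{\eta(\phi\cdot a')}.
\]
The same argument applies with rows and columns exchanged.

Now let a row $P$ and a column $Q$ be disjoint, and choose a conflict by Lemma \ref{lem:conflict}. If $Q'\to P$ and $P'\to Q$, the preceding paragraph and (\ref{eq:T1}) give $P'\cap Q'=\emptyset$. If $P'\to Q'\to P$, two uses of that paragraph and (\ref{eq:T2}) give $P'\cap Q=\emptyset$. Law (\ref{eq:T3}) gives the symmetric statement. By contraposition, a row and a column that meet still meet after either of the following moves:
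\begin{itemize}
\item[(a)] advance both along one arrow;
\item[(b)] advance one of them along two arrows.
\end{itemize}

Fix $x\in X\Phi$, with row $P_0$ and column $Q_0$. Call a block \emph{reachable} if a path of zero or more arrows leads to it from $P_0$ or $Q_0$. We claim that every reachable row $P$ meets every reachable column $Q$. If $P$ is reached from $P_0$ and $Q$ from $Q_0$, both paths have even length, and (b) suffices. If $P$ is reached from $Q_0$ and $Q$ from $P_0$, both have odd length; use (a) once and then (b). If both are reached from $P_0$, the first column on the path to $Q$ meets $P_0$, and (b) applies to this pair. The last case is symmetric.

Let $Z_x$ be the set of points whose row and column are reachable. By the claim, the restrictions of $\cong_\eps$ and $\cong_\eta$ to $Z_x$ have product $\nabla$ in either order. The set $Z_x$ contains $x$ and all maximal points of reachable blocks. Blocks are closed, so a block that meets the up-set $X_\phi$ has a maximal point in $X_\phi$. Therefore $\phi\mapsto X_\phi\cap Z_x$ turns $\eps$ and $\eta$ into saturation by the restricted equivalences. It also preserves the lattice operations and bounds. The disjoint union of all the $Z_x$ carries the required representation, which is injective because $x\in Z_x$.
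\end{proof}

\section{Finite Distributive Information Algebras}\label{sec:finite}

Let $S$ be a finite meet-semilattice. An \emph{algebra over $S$} is a distributive information algebra $(\Phi;E)$ with an isomorphism $S\to E$, by which we identify the two. Let $w(S)$ be the least number of chains whose union generates $S$ as a semigroup. Thus $w(S)=1$ iff $S$ is a chain.

\subsection{Representations as maps}

A finite algebra over $S$ is the algebra of up-sets of a finite ordered set $X$ with separating equivalences $\Theta_s$, $s\in S$. By finite Priestley duality, the embeddings $\rho$ of $LX$ into the power set of $U$ are the maps $f^{-1}$ with $f:U\to X$ surjective. A subset $C'$ of an ordered set $C$ is \emph{cofinal} if each point of $C$ is below or equal to a point of $C'$.

\begin{lemma}\label{lem:maps}
An equivalence $\Gamma$ on $U$ induces $s$ under $f^{-1}$ iff $f$ maps each $\Gamma$-block onto a cofinal subset of a $\Theta_s$-block.
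\end{lemma}

\begin{proof}
If $fB$ is cofinal in the block $C$, then an up-set meets $fB$ iff it meets $C$. This proves sufficiency. Conversely, let $\Gamma$ induce $s$. Preimages of $\Theta_s$-saturated up-sets are $\Gamma$-saturated, and these up-sets separate the $\Theta_s$-blocks. So the image of a $\Gamma$-block $B$ lies in one block $C$. For $x\in C$ we have $B\subseteq f^{-1}\sigma_{\Theta_s}\up x=\sigma_\Gamma f^{-1}\up x$, so $fB$ meets $\up x$.
\end{proof}

\subsection{Two chains of extraction operators}

\begin{proposition}\label{prop:fmp}
Let $w(S)\le2$. A finite representable algebra over $S$ is representable on a finite set whose size is bounded by a computable function of $|S|$ and $|\Phi|$.
\end{proposition}

\begin{proof}
Take a representation $f:U\to X$, and chains $s_0<\dots<s_{m-1}$ and $s'_0<\dots<s'_{n-1}$ that generate $S$. Choose commuting equivalences that induce these elements. Let $\Gamma_i$ be the product of those chosen for $s_i,\dots,s_{m-1}$. Then $\Gamma_i$ induces $s_i$ for $i<m$, and $\Gamma_0\supseteq\dots\supseteq\Gamma_m=\Delta$. Define $\Gamma'_0\supseteq\dots\supseteq\Gamma'_n=\Delta$ likewise.

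For $c=(i,j)$ in the grid $G=\{0,\dots,m\}\times\{0,\dots,n\}$, put $\Lambda_c=\Gamma_i\star\Gamma'_j$ and call its blocks \emph{$c$-blocks}. We have $\Lambda_c\star\Lambda_d=\Lambda_{c\wedge d}$.

Define the \emph{type} of a $c$-block by downward induction on $c$. The type of the $(m,n)$-block $\{u\}$ is $fu$. For other $c$, the type of $B$ lists, for each upper cover $d$ of $c$, the set of types of the $d$-blocks inside $B$. The number of types is computably bounded. Below, $\tau_c$ always denotes the type of some $c$-block. We write $\tau_c\rhd\tau_d$ if $d$ covers $c$ and $\tau_d$ is in the set that $\tau_c$ lists for $d$. By induction, the type $\tau_c$ of $B$ determines $fB$. Call this set $[\tau_c]$. For each upper cover $d$ of $c$,
\begin{equation}\label{eq:image}
[\tau_c]=\bigcup\{[\tau_d]:\tau_c\rhd\tau_d\}.
\end{equation}

Consider a unit square of $G$ with bottom $c$, top $e$ and other corners $d,d'$.
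\begin{itemize}
\item[(S1)] If $\tau_c\rhd\tau_d$ and $\tau_c\rhd\tau_{d'}$, there is $\tau_e$ with $\tau_d\rhd\tau_e$ and $\tau_{d'}\rhd\tau_e$.
\item[(S2)] If $\tau_c\rhd\tau_d\rhd\tau_e$, there is $\tau_{d'}$ with $\tau_c\rhd\tau_{d'}\rhd\tau_e$.
\end{itemize}
For (S1), take a block of type $\tau_c$ and subblocks of types $\tau_d,\tau_{d'}$. These meet, since $\Lambda_d\star\Lambda_{d'}=\Lambda_c$. Use the $e$-block of a common point. For (S2), take nested blocks of the three given types, and use the $d'$-block that contains the smallest.

A \emph{diagram} on a down-set $D\subseteq G$ is a family $(\tau_c)_{c\in D}$ with $\tau_c\rhd\tau_d$ whenever $d\in D$ covers $c$. Every diagram extends to $G$. Indeed, add a minimal missing point at each step. If it has two lower covers, use (S1); otherwise a suitable type exists trivially.

Let $U'$ be the set of diagrams on $G$, and put $f'\tau=\tau_{(m,n)}$. The blocks containing any $u\in U$ give a diagram, so $f'$ is surjective. Let $\Lambda'_c$ be agreement on $\dn c$. Two diagrams that agree on $\dn(c\wedge d)$ can be glued to a diagram on $\dn c\cup\dn d$, which extends to $G$. Hence $\Lambda'_c\star\Lambda'_d=\Lambda'_{c\wedge d}$, and these equivalences commute.

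We claim that $f'$ maps the $\Lambda'_c$-block of $\tau$ onto $[\tau_c]$. By (\ref{eq:image}), the image is contained in $[\tau_c]$. For the reverse inclusion, take a diagram on $\dn c$, an upper cover $d$ of $c$, and any $\tau_d$ with $\tau_c\rhd\tau_d$. Say $c=(i,j)$ and $d=(i+1,j)$. For $l=j-1,\dots,0$, apply (S2) to $\tau_{(i,l)}\rhd\tau_{(i,l+1)}\rhd\tau_{(i+1,l+1)}$ to choose $\tau_{(i+1,l)}$. This extends the diagram to $\dn d$ with the prescribed value at $d$. The other direction in the grid is symmetric. Repeating this step and using (\ref{eq:image}), we reach any given member of $[\tau_c]$ at $(m,n)$.

So each $\Lambda'_c$-block has the same image as some $\Lambda_c$-block. By Lemma \ref{lem:maps}, $\Lambda'_{(i,n)}$ induces $s_i$ and $\Lambda'_{(m,j)}$ induces $s'_j$. This is a representation on $U'$.
\end{proof}

\subsection{Algebras built from patterns}

We now encode a combinatorial problem in finite algebras over $S$.

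\begin{definition}
A $k$-pattern $\Pat$ is a finite nonempty set $T$ with equivalences $\sim_1,\dots,\sim_k$ and subsets $M_1,\dots,M_k$. A realization of $\Pat$ is a set $W$ with pairwise commuting equivalences $\Gamma_1,\dots,\Gamma_k$ and a map $\lambda:W\to T$ such that
\begin{itemize}
\item[(R1)] $u\,\Gamma_i\,v$ implies $\lambda u\sim_i\lambda v$;
\item[(R2)] if $\lambda u\sim_i t$ and $t\in M_i$, then $\lambda v=t$ for some $v$ with $u\,\Gamma_i\,v$.
\end{itemize}
The realization is full if $\lambda$ is surjective.
\end{definition}

\emph{Choosing $k$ operators.} Let $S^\top$ be the lattice obtained by adding a new greatest element $\top$ to $S$, and let $\bot$ be its least element.

\begin{lemma}\label{lem:shape}
Let $k\in\{2,3\}$ and $w(S)\ge k$. There are pairwise incomparable $g_1,\dots,g_k\in S$ and a distributive sublattice $H$ of $S^\top$ such that no member of $H$ is below or equal to any $g_i$, and $S_0=\{\bot,g_1,\dots,g_k\}\cup H$ is closed under joins.
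\end{lemma}

\begin{proof}
For $k=2$, take any incomparable $g_1,g_2$ and $H=\{g_1\vee g_2\}$.

Let $k=3$. Call $g\in S$ \emph{irreducible} if $g=s\wedge s'$ implies $g\in\{s,s'\}$. The irreducibles generate $S$, so they are not covered by two chains. By Dilworth's theorem they contain an antichain $g_1,g_2,g_3$. Choose one for which the up-set it generates is minimal.

We claim that some $g_i$ is below the join of the other two. Otherwise, for each $i$ there is an irreducible $p_i$ that is above the other two but not above $g_i$. The $p_i$ form an antichain. The up-set they generate is contained in the chosen one and omits $g_1$, which contradicts minimality.

So assume $g_1\le g_2\vee g_3$. Put $a=g_1\vee g_2$, $b=g_1\vee g_3$ and $H=\{a\wedge b,a,b,a\vee b\}$. This is a distributive sublattice. Since $g_1$ is irreducible, $a\wedge b>g_1$, so no member of $H$ is below or equal to any $g_i$. Closure under joins follows from
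\[
g_2\vee(a\wedge b)=a,\quad g_3\vee(a\wedge b)=b,\quad g_2\vee g_3=g_2\vee b=g_3\vee a=a\vee b.\qedhere
\]
\end{proof}

Fix these data. The ordered set $S_0$ is a lattice, and from now on meets of its elements are taken in $S_0$. The set $H$ is a distributive sublattice and an up-set of $S_0$, and the $g_i$ are atoms. Let $h$ be the greatest element of $H$, and let $g_i^*$ be the least element of $H$ above $g_i$. For $s\in S$, let $\pi s$ be the greatest element of $S_0$ below or equal to $s$. For $e\in S_0$ we have $e\le\pi s$ iff $e\le s$, so $\pi:S\to S_0$ preserves meets.

\medskip
\emph{Construction of the algebra.} Let $\Pat$ be a $k$-pattern. For $d\in S_0$, let $\approx_d$ be the equivalence on $T$ given by $\Delta$ if $d\in H$, by $\sim_i$ if $d=g_i$, and by $\nabla$ if $d=\bot$. Write $[t,d]$ for the pair consisting of the $\approx_d$-block of $t$ and the element $d$. Let $X_\Pat$ be the set of these pairs. Order it by making $\infty=[t,\bot]$ the greatest point and putting
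\begin{equation}\label{eq:order}
[t,d]<[t,g_i]\qquad\text{if } d\in H,\ d>g_i\text{ and }t\notin M_i.
\end{equation}
There are no other strict inequalities.

For $e\in S_0$, define $r_e[t,d]=[t,d\wedge e]$, and let $\Xi_e$ be the kernel of $r_e$. These maps are well defined, and $r_er_{e'}=r_{e\wedge e'}$. For $x=[t,d]$, the inequality $x\le r_ex$ can fail only in the following cases:
\begin{itemize}
\item[(E1)] $d\in H$ and $e\in H$;
\item[(E2)] $d\in H$, $e=g_i<d$ and $t\in M_i$.
\end{itemize}
Indeed, in every other case $r_ex$ is $x$, or is $\infty$, or lies above $x$ by (\ref{eq:order}).

\begin{lemma}\label{lem:algebra}
Each $\Xi_e$ is separating, and $\sigma_{\Xi_e}\sigma_{\Xi_{e'}}=\sigma_{\Xi_{e\wedge e'}}$ on up-sets of $X_\Pat$.
\end{lemma}

\begin{proof}
First, $r_e$ preserves order. It fixes $\infty$, so consider (\ref{eq:order}). If $g_i\not\le e$, the larger point goes to $\infty$. If $e=g_i$, the two images coincide. If $e>g_i$, then $d\wedge e\in H$ lies above $g_i$, and (\ref{eq:order}) applies to the images.

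Second, $r_e$ maps a nonempty up-set $V$ to an up-set. The image contains $\infty$. Suppose $x=[t,d]\in V$ and $r_ex<y\ne\infty$. Then $y=[t,g_i]$ with $g_i<d\wedge e\in H$ and $t\notin M_i$. So $x<y=r_ey$, and $y\in r_eV$.

Hence $\sigma_{\Xi_e}V=r_e^{-1}r_eV$ is an up-set. The saturated up-sets $r_e^{-1}\up z$ separate the blocks. So $\Xi_e$ is separating.

Put $l=e\wedge e'$. Since $\Xi_e,\Xi_{e'}\subseteq\Xi_l$, one inclusion of the equation is clear. So is the other if $e,e'$ are comparable. Assume they are not, so that $l=\bot$ or $e,e'\in H$. Let $x\in V$ and $r_ly=r_lx$. If $x\le r_lx$, then
\[
y\;\Xi_e\;r_ey\;\Xi_{e'}\;r_lx\in V.
\]
Otherwise (E1) holds for $x$ and $l$. Then $x=[t,d]$ and $y=[t,d']$, with $d,d'\in H$ and $d\wedge l=d'\wedge l$. Since $H$ is distributive, $z=[t,(d'\wedge e)\vee(d\wedge e')]$ satisfies $y\,\Xi_e\,z\,\Xi_{e'}\,x$. In both cases $y\in\sigma_{\Xi_e}\sigma_{\Xi_{e'}}V$.
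\end{proof}

To make $S$ act faithfully, let $X_0$ be the set of subsets of $S$, with the discrete order. On the disjoint union $X=X_\Pat\sqcup X_0$, define $\Theta_s$ to be $\Xi_{\pi s}$ on $X_\Pat$ and the relation $D\cap\dn s=D'\cap\dn s$ on $X_0$. On $X_0$ these relations are distinct, and they multiply under $\star$ as their indices do in $S$. By Lemma \ref{lem:algebra}, the up-sets of $X$ form a finite algebra $A(\Pat)$ over $S$. It is computable from $\Pat$.

\begin{proposition}\label{prop:pattern}
The algebra $A(\Pat)$ is representable iff $\Pat$ has a full realization. It is finitely representable iff $\Pat$ has a finite full realization.
\end{proposition}

\begin{proof}
Both constructions below preserve finiteness.

\emph{From a representation to a realization.} Take $f:U\to X$ and commuting equivalences $\Omega_s$ that induce the elements $s\in S$. Replace each $\Omega_s$ by the product of all $\Omega_{s'}$ with $s'\ge s$. It still induces $s$, and now $s\le s'$ implies $\Omega_{s'}\subseteq\Omega_s$.

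Let $W$ be the set of $u$ with $fu=[t,h]$ for some $t$, and put $\lambda u=t$. Let $\Gamma_i$ be the restriction of $\Omega_{g_i}$ to $W$. Then $\lambda$ is surjective, and Lemma \ref{lem:maps} gives (R1). If $t\in M_i$, then $r_{g_i}$ sends every point strictly above $[t,h]$ to $\infty$. So $[t,h]$ is maximal in its $\Theta_{g_i}$-block, and Lemma \ref{lem:maps} gives (R2).

It remains to show that the $\Gamma_i$ commute. Let $u\,\Gamma_i\,v\,\Gamma_j\,u'$ with $i\ne j$. There is $v'\in U$ with $u\,\Omega_{g_j}\,v'\,\Omega_{g_i}\,u'$. Then $fv'=[t,d]$ with $d\ge s$, where $s=g_i\vee g_j\in H$. If $s=\top$, then $d=h$ and $v'\in W$. Otherwise $s\in S$ and $\pi s=s$. The $\Theta_s$-block of $fv'$ is the antichain $\{[t,d']:d'\in H,\ d'\ge s\}$, which contains $[t,h]$. By Lemma \ref{lem:maps}, some $v''\in W$ is $\Omega_s$-equivalent to $v'$. Since $\Omega_s\subseteq\Omega_{g_i}\cap\Omega_{g_j}$, we get $u\,\Gamma_j\,v''\,\Gamma_i\,u'$.

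\emph{From a full realization to a representation.} Let $K$ be the distributive lattice of pairs $(d,J)$ with $d\in H$ and $J\subseteq\{1,\dots,k\}$, where the second coordinate is ordered by reverse inclusion. For $c=(d,J)$, let $\Gamma^c$ be the product of the $\Gamma_i$ with $i\in J$, the empty product being $\Delta$. Put
\[
\kappa c=d\wedge\bigwedge_{i\in J}g_i .
\]
Then $\Gamma^c\star\Gamma^{c'}=\Gamma^{c\wedge c'}$, and $\kappa:K\to S_0$ preserves meets. For $b\in K$, define an equivalence on $W\times K$ by
\[
(u,c)\;\Omega_b\;(u',c')\quad\text{iff}\quad c\wedge b=c'\wedge b\ \text{ and }\ u\,\Gamma^{c\wedge b}\,u'.
\]
We have $\Omega_b\star\Omega_{b'}=\Omega_{b\wedge b'}$, so these equivalences commute. For the nontrivial inclusion, let $(u,c)\,\Omega_{b\wedge b'}\,(u',c')$. Since $\Gamma^{c\wedge b}\star\Gamma^{c'\wedge b'}=\Gamma^{c\wedge b\wedge b'}$, there is $v$ with $u\,\Gamma^{c\wedge b}\,v\,\Gamma^{c'\wedge b'}\,u'$. By distributivity, $(v,(c\wedge b)\vee(c'\wedge b'))$ is the required intermediate point.

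Define $\hat e=(e,\emptyset)$ for $e\in H$, $\hat g_i=(g_i^*,\{i\})$, and $\hat\bot=(h,\{1,\dots,k\})$. Then $\kappa\hat e=e$ for all $e\in S_0$. So $f(u,c)=[\lambda u,\kappa c]$ maps $W\times K$ onto $X_\Pat$. We show that it maps each $\Omega_{\hat e}$-block onto a cofinal subset of a $\Xi_e$-block.

For any $b=(d,J)$, the relation $u\,\Gamma^b\,u'$ implies $\lambda u\approx_{\kappa b}\lambda u'$. This is trivial for $J=\emptyset$, follows from (R1) for $|J|=1$, and holds for $|J|\ge2$ because then $\kappa b=\bot$. Since $r_ef(u,c)=f(u,c\wedge\hat e)$, it follows that each $\Omega_{\hat e}$-block is mapped into one $\Xi_e$-block.

For cofinality, let $x=[t,d]$ satisfy $r_ex=r_ef(u,c)$, where $c=(d',J)$. We need a point in the $\Omega_{\hat e}$-block of $(u,c)$ whose image is above or equal to $x$.
\begin{itemize}
\item If $x\le r_ex$, take $(u,c\wedge\hat e)$.
\item In case (E1) we have $\kappa c\wedge e=d\wedge e\in H$. So $J=\emptyset$, $d'\wedge e=d\wedge e$ and $\lambda u=t$. Take $(u,(d,\emptyset))$.
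\item In case (E2) we have $\kappa c\ge g_i$ and $\lambda u\sim_it$. So $J\subseteq\{i\}$ and $d,d'\ge g_i^*$, which gives $c\wedge\hat e=\hat e=(d,\emptyset)\wedge\hat e$. By (R2) there is $v$ with $u\,\Gamma_i\,v$ and $\lambda v=t$. Take $(v,(d,\emptyset))$.
\end{itemize}
Finally, add a disjoint copy of $X_0$, mapped identically. For $s\in S$, use $\Omega_{\widehat{\pi s}}$ on $W\times K$ and $\Theta_s$ on $X_0$. By Lemma \ref{lem:maps} this represents $A(\Pat)$.
\end{proof}

\begin{corollary}\label{cor:nonrep}
If $S$ is not a chain, some finite algebra over $S$ is not representable.
\end{corollary}

\begin{proof}
Take $k=2$ and $T=M_1=M_2=\{1,2,3\}$. Let $\sim_1$ have the blocks $\{1,2\},\{3\}$, and let $\sim_2$ have the blocks $\{1\},\{2,3\}$. By (R2), a full realization contains points $u\,\Gamma_1\,v\,\Gamma_2\,u'$ with labels $1,2,3$. Commutation gives $u\,\Gamma_2\,v'\,\Gamma_1\,u'$ for some $v'$. By (R1), $\lambda v'$ equals both $1$ and $3$, which is impossible.
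\end{proof}

\subsection{Tilings}

A \emph{tile} $\tau$ is a unit square whose sides have colours $\tau^\leftarrow,\tau^\rightarrow,\tau^\downarrow,\tau^\uparrow$. A tiling by a finite set of tiles assigns a tile $\tau_p$ to each $p\in\mathbb Z^2$ so that adjacent sides have equal colours. It is \emph{periodic} if it factors through $(\mathbb Z/N)^2$ for some $N\ge1$. By K\"onig's lemma, a tile set that tiles a quadrant also tiles the plane. We use the theorem of \citet{GK72}: no decidable class of finite tile sets contains all those with a periodic tiling and none of those without a tiling.

Given a tile set, introduce \emph{labels} $\hh_\alpha$, $\vv_\alpha$, $\dd_\tau$ and $\oo$. Here $\tau$ is a tile, and $\alpha$ is a colour or a new symbol $*$. The labels stand for horizontal, vertical, diagonal and unspecified edges. We define a $3$-pattern $\Pat$, reading indices modulo $3$.

The set $T$ consists of the triples $t=(t_1,t_2,t_3)$ of labels such that, for each $i$,
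\begin{equation}\label{eq:corner}
\begin{gathered}
\text{if } t_i=\vv_\beta\text{ and }t_{i+1}=\hh_\alpha,\text{ then }t_{i+2}=\dd_\tau\\
\text{for a tile $\tau$ with }\beta\in\{*,\tau^\leftarrow\}\text{ and }\alpha\in\{*,\tau^\downarrow\}.
\end{gathered}
\end{equation}
A member of $T$ that satisfies the premise of (\ref{eq:corner}) for some $i$ is a \emph{corner}. Put $t\sim_it'$ iff $t_i=t'_i$. Let $M_i$ consist of the triples for which $(t_i,t_{i+1},t_{i+2})$ has one of the forms
\begin{equation}\label{eq:mand}
(\dd_\tau,\hh_{\tau^\uparrow},\vv_{\tau^\rightarrow}),\qquad(\hh_\alpha,\hh_*,\oo),\qquad(\vv_\beta,\oo,\vv_*).
\end{equation}
These triples satisfy (\ref{eq:corner}) vacuously.

\begin{lemma}\label{lem:tiling}
The tile set tiles the plane iff $\Pat$ has a realization whose image contains a corner. If there is a periodic tiling, this realization can be chosen finite.
\end{lemma}

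\begin{proof}
Let $(\tau_p)_{p\in V}$ be a tiling, where $V=\mathbb Z^2$ or, in the periodic case, $V=(\mathbb Z/3N)^2$. Give $(x,y)$ the \emph{sort} $x-y$ modulo $3$. Declare $\oo$ valid for every pair of points, and declare
\begin{center}
\begin{tabular}{lll}
$\hh_\alpha$ valid for & $(p,\;p+(1,0))$ & if $\alpha\in\{*,\tau_p^\downarrow\}$,\\[2pt]
$\vv_\beta$ valid for & $(p+(0,1),\;p)$ & if $\beta\in\{*,\tau_p^\leftarrow\}$,\\[2pt]
$\dd_\tau$ valid for & $(p+(1,0),\;p+(0,1))$ & if $\tau=\tau_p$.
\end{tabular}
\end{center}
In each displayed pair the sort increases by one. Let $W$ consist of all $(p_1,p_2,p_3;t)$ such that $p_i$ has sort $i$, $t\in T$, and $t_i$ is valid for $(p_i,p_{i+1})$. Let $\lambda$ select $t$, and let $\Gamma_i$ be agreement in $(p_i,p_{i+1},t_i)$. Then (R1) holds.

Any valid data $(p_i,p_{i+1},t_i)$ and $(p_{i+1},p_{i+2},t_{i+1})$ extend to a point of $W$. If the premise of (\ref{eq:corner}) holds, take $t_{i+2}=\dd_\tau$ with $\tau=\tau_{p_{i+1}}$. Otherwise take $t_{i+2}=\oo$. Neither choice creates another instance of that premise. So a corner occurs in the image. Moreover, $\Gamma_i\star\Gamma_{i+1}$ is agreement in $p_{i+1}$. This is an equivalence, so the $\Gamma_i$ commute. For (R2), write $(p_i,p_{i+1})$ as in the table. The three triples in (\ref{eq:mand}) are obtained by taking $p_{i+2}$ to be $p+(1,1)$, $p+(2,0)$ and $p+(0,2)$, respectively.

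Conversely, take a realization whose image contains a corner. Form a directed multigraph whose \emph{edges} of sort $i$ are the $\Gamma_i$-blocks and whose \emph{vertices} of sort $i$ are the blocks of $\Gamma_{i-1}\star\Gamma_i$. An edge of sort $i$ leads from the vertex of sort $i$ containing it to the vertex of sort $i+1$ containing it. Its label is $(\lambda u)_i$ for any of its points $u$; this is well defined by (R1).

The three edges containing a point $u$ form a directed triangle with labels $\lambda u$. Any two consecutive edges lie in such a triangle, because a $\Gamma_i$-block and a $\Gamma_{i+1}$-block inside one block of $\Gamma_i\star\Gamma_{i+1}$ meet.

The corner gives a $\vv$-edge $P_{0,1}\to P_{0,0}$ and an $\hh$-edge $P_{0,0}\to P_{1,0}$. By (R2) and the last two triples in (\ref{eq:mand}), we can continue these to $\hh$-edges $P_{x,0}\to P_{x+1,0}$ and $\vv$-edges $P_{0,y+1}\to P_{0,y}$ for all $x,y\ge0$.

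Now proceed by induction on $x+y$. Suppose that we have chosen edges
\[
P_{x,y+1}\xrightarrow{\ \vv_\beta\ }P_{x,y}\xrightarrow{\ \hh_\alpha\ }P_{x+1,y}.
\]
Complete them to a triangle. By (\ref{eq:corner}), its third edge $P_{x+1,y}\to P_{x,y+1}$ has a label $\dd_\tau$ with $\beta\in\{*,\tau^\leftarrow\}$ and $\alpha\in\{*,\tau^\downarrow\}$. Place $\tau$ at $(x,y)$. Apply (R2) to this edge and the first triple in (\ref{eq:mand}). We obtain a vertex $P_{x+1,y+1}$ and edges
\[
P_{x,y+1}\xrightarrow{\ \hh_{\tau^\uparrow}\ }P_{x+1,y+1}\xrightarrow{\ \vv_{\tau^\rightarrow}\ }P_{x+1,y}.
\]
Use them at $(x,y+1)$ and $(x+1,y)$, respectively. Their subscripts are colours, so the tiles placed there match $\tau$. This tiles the quadrant.
\end{proof}

\subsection{The trichotomy}

\begin{theorem}\label{thm:main}
Let $S$ be a finite meet-semilattice, and consider distributive information algebras over $S$.
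\begin{enumerate}
\item If $w(S)=1$, every algebra is dual to a $Q$-Priestley space and is representable on its prime ideals.
\item If $w(S)=2$, some finite algebra is not representable. Every finite representable algebra is finitely representable, and representability of finite algebras is decidable.
\item If $w(S)\ge3$, no decidable class of finite algebras contains all finitely representable ones and only representable ones. In particular, representability and finite representability of finite algebras are undecidable, and the representable algebras are not finitely axiomatizable in first-order logic. Moreover, some finite algebra is representable but not finitely representable.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (1) was noted after Theorem \ref{thm:duality}. Part (2) follows from Corollary \ref{cor:nonrep} and Proposition \ref{prop:fmp}, since one can search all base sets up to the computable bound.

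For (3), suppose that $\mathcal C$ is such a decidable class. Given a tile set, form its pattern $\Pat$. Call $T'\subseteq T$ \emph{closed} if $t'\in T'$, $t\in M_i$ and $t'\sim_it$ imply $t\in T'$. Let $\Pat|T'$ be the pattern obtained by restriction to a nonempty closed set $T'$. The image of a realization of $\Pat$ is closed, and the realizations of $\Pat$ with image $T'$ are exactly the full realizations of $\Pat|T'$.

We can decide whether $A(\Pat|T')\in\mathcal C$ for some closed $T'$ containing a corner. By Lemma \ref{lem:tiling} and Proposition \ref{prop:pattern}, the answer is yes if there is a periodic tiling, and no if there is no tiling. This contradicts the theorem of Gurevich and Koryakov. The undecidability statements follow. So does the statement on axiomatizability, since a first-order sentence can be checked in a finite algebra.

By Lemma \ref{lem:maps}, representability of a finite algebra is equivalent to satisfiability of a first-order sentence computable from it. The sentence has unary predicates for the fibres of $f$ and binary predicates for the equivalences. By the completeness theorem, the finite non-representable algebras are recursively enumerable. So are the finitely representable algebras. If every finite algebra belonged to one of these two classes, representability would be decidable.
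\end{proof}

Recall that a diagonal-free cylindric algebra of dimension $n$ is a Boolean algebra with $n$ commuting quantifiers.

\begin{corollary}\label{cor:df}
Consider bounded distributive lattices with $n$ commuting extraction operators that preserve $+$. For $n=2$, those that embed in the negation-free reduct of a diagonal-free cylindric algebra of dimension $n$ are axiomatized by the three quasi-identities of Theorem \ref{thm:two}. For each finite $n\ge3$, it is undecidable whether a finite such lattice has an embedding of this kind.
\end{corollary}

\begin{proof}
A representation is such an embedding, into a power set algebra. Conversely, a Boolean information algebra is dual to a $Q$-Priestley space, so it and its subreducts are representable. Apply Theorem \ref{thm:two} for $n=2$. For $n\ge3$, apply Theorem \ref{thm:main}(3) to the free semilattice $S$ on $n$ generators, which has $w(S)=n$.
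\end{proof}

\section{Summary}

The equivalences associated with commuting extraction operators always commute on the space of proper ideals, and this yields a duality for all information algebras. On the prime ideals of a distributive algebra they commute, in general, only up to order. That weaker property describes the dual category, and the interpolation law (\ref{eq:Z}) determines the algebras for which the duality stated by Kohlas and Schmid holds.

Representation by sets with both intersections and unions depends on the semigroup of extraction operators. For two generators it is described by three quasi-identities. For a finite semigroup $S$, all distributive algebras are representable exactly when $S$ is a chain, and representability of finite algebras is decidable exactly when $S$ is generated by at most two chains.

\end{document}
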